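# A Per-Prompt Rollout Threshold for Realizable Reinforcement Learning with Rare Verified Successes

Claude

*Autonomous unpublished manuscript*

## Abstract

When verified successes are rare, a learner can spread its rollouts over many prompts, or it can return to a few prompts and retain what it finds. We show that, in the worst case, the first strategy cannot replace the second. We study responses of $L$ binary tokens, with any number of correct responses per prompt, under two assumptions. A known class of at most $2^L$ policies contains one that succeeds from every completable prefix, and the base model completes every such prefix with probability at least $p$.

A write–read learner modeled on cross-batch self-distillation reaches expected success $3/4$ with $O(L\log^2L/p)$ rollouts. It uses one rollout per batch and stores only successes. Suppose instead that each prompt may receive at most $G$ rollouts. For fixed $\alpha\in(0,1)$, $2^{-L}\le p\le L^{-6/\alpha}$ and $2\le G\le p^{-(1-\alpha)}$, we prove that the minimax number of rollouts is $\exp(\Theta(\sqrt{L\log(1/p)}))$. The lower bound allows unlimited memory and computation, and arbitrary adaptively chosen responses. For inverse-polynomial $p$, polynomial rollout complexity becomes possible at $G=1/p$, up to factors polylogarithmic in $L$.

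## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) learns from the responses that a verifier accepts. Methods such as GRPO and SDPO compare responses within a group sampled for one prompt (Shao et al., 2024; Hübotter et al., 2026). On a hard prompt, most groups contain no success. Cross-Batch Self-Distillation (CBSD) addresses this by *writing* successes into a non-acting carrier policy, which the actor *reads* as token-level credit in later batches (Anonymous, 2027). That work reports large gains on rarely solved prompts. Its theory compares first-order gains at a fixed actor and leaves full training runs open.

It is not clear that evidence about one prompt needs to be accumulated at all. If a group contains a success with probability about $pG$, then $1/(pG)$ fresh prompts also supply one. This reasoning is sound for linear policies with a unique correct response, where one rollout per prompt gives polynomial rollout complexity (Mousavi-Hosseini & Erdogdu, 2026). Reasoning tasks, however, have many correct responses.

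We show that multiple correct responses change the answer. A success may then follow a route that no policy in the class can reproduce, and the transferable information is which tokens make success *impossible*. Finding those tokens means distinguishing success probability $0$ from success probability $p$ at one prefix of one prompt. We construct tasks in which other prompts cancel this difference in every statistic that a small number of rollouts can reveal.

For binary tokens, under the assumptions of Section 2, with at most $2^L$ policies, fixed $\alpha\in(0,1)$ and $2^{-L}\le p\le L^{-6/\alpha}$, we obtain three regimes.

| Rollouts allowed per prompt | Minimax total rollouts for expected success $3/4$ |
|---|---|
| $G=1$ | $\exp(\Theta(L))$ |
| $2\le G\le p^{-(1-\alpha)}$ | $\exp(\Theta(\sqrt{L\log(1/p)}))$ |
| $G\ge Cp^{-1}\log^2L$, even one per batch | $O(p^{-1}L\log^2L)$ |

Our contributions are as follows.

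- We prove a lower bound for every learner whose per-prompt budget is well below $1/p$. It does not restrict the form of the update, so token-level credit, critics, tree search and replay do not avoid it (Theorem 2).
- We match its exponent throughout the middle regime, using two rollouts per prompt (Theorem 3).
- We show that an idealized write–read learner attains the last regime. For linear policies with a margin, it runs in polynomial time and extends the known rate for unique responses to multiple correct responses (Theorem 1).

## 2 Problem Formulation

A task consists of a prompt distribution $\mathcal D$ and a deterministic verifier $R(x,y)\in\{0,1\}$ on responses $y\in\mathcal A^L$, where $\mathcal A$ is a finite vocabulary and $L\ge2$. A prefix $h=(x,y_{\le t})$, with $0\le t\le L$, is **viable** if some completion of it is accepted. Let $V^\pi(h)$ be the probability of acceptance when $\pi$ continues from $h$, and let $J(\pi)=\mathbb E_{x\sim\mathcal D}V^\pi(x)$. The learner knows a class $\Pi$ of deterministic policies and can sample a base policy $\pi_0$ from any prefix.

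**Assumption 1 (Recovery).** Every prompt is viable, and $V^{\pi_0}(h)\ge p$ at every viable prefix $h$.

**Assumption 2 (Realizability).** Some $\pi^\star\in\Pi$ has $V^{\pi^\star}(h)=1$ at every viable prefix $h$.

Assumption 2 says that $\Pi$ contains an optimal policy of the token-level decision process. The family of Anonymous (2027), in which the first $m$ of $L$ uniform bits must be one, satisfies both assumptions with $p=2^{-m}$. So does any realizable task whose unique correct response has base probability at least $p$.

**Learners.** A learner draws prompts independently from $\mathcal D$. At any time, it may submit any response for any earlier draw and observe its reward. Each submission is one **rollout**. The learner has **per-prompt budget $G$** if every draw receives between one and $G$ rollouts. Thus $G$ is the group size if each prompt appears in one batch, and the group size times the number of visits otherwise. The learner outputs an arbitrary policy $\hat\pi$, which is evaluated without verifier access.

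For $\mathcal A=\{0,1\}$, let $T^\star(L,p,G)$ be the least $T$ with the following property. For every $\pi_0$ and every $\Pi$ with $|\Pi|\le2^L$, some learner with per-prompt budget $G$ and at most $T$ rollouts achieves $\mathbb E J(\hat\pi)\ge3/4$ on every task satisfying both assumptions.

## 3 Method

For an ideal carrier, the CBSD read assigns token $a$ at prefix $h$ the credit $\log V^\pi(ha)-\log V^\pi(h)$ (Anonymous, 2027, Proposition 1). This diverges as the token's success probability tends to zero. Our learner uses only these infinite credits.

**Actor.** The actor is deterministic, and we consider two forms.

- *Finite class.* The actor plays the plurality token of a set $\mathcal V\subseteq\Pi$, initially $\Pi$. Put $M=\lfloor|\mathcal A|\ln|\Pi|\rfloor$.
- *Linear class.* The actor plays a maximizer of $\langle\theta,\phi(h,a)\rangle$, with $\|\phi\|\le1$ and initially $\theta=0$. We assume that a unit vector $u$ satisfies $\langle u,\phi(h,a^+)-\phi(h,a^-)\rangle\ge\gamma>0$ whenever $ha^+$ is viable and $ha^-$ is not. Put $M=\lfloor4/\gamma^2\rfloor$.

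Given $\varepsilon,\delta\in(0,1)$, set
$$\iota=\ln\frac{2(M+1)}\delta,\qquad \Lambda=\lfloor\log_2L\rfloor+1,\qquad n_0=\Big\lceil\frac\iota\varepsilon\Big\rceil,\qquad K=\Big\lceil\frac{\Lambda(2\Lambda+8\iota)}p\Big\rceil .$$
The learner tests the actor on fresh prompts and outputs it after $n_0$ consecutive successes. If the actor's response $y$ to a prompt $x$ fails, the learner writes, reads, and starts a new test.

**Carrier write.** The carrier $\kappa$ is the empirical next-token distribution of the retained successes. At prefixes that occur in none of them, it agrees with the actor. Let $d$ be the length of the longest prefix that $y$ shares with a retained success for $x$, with $d=-1$ if there is no such success.

In each of $K$ batches, draw $j$ uniformly from $\{0,\dots,\Lambda-1\}$. Generate one response by following the actor for $\min(d+2^j,L)$ tokens and $\pi_0$ afterward. Retain it if it is accepted, and update $d$.

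**Carrier read.** Along $y$, the log-ratio of carrier to actor is now $-\infty$ at position $d+1$ and finite elsewhere. Put $h=(x,y_{\le d})$ and $a^-=y_{d+1}$, and draw $a^+\sim\kappa(\cdot\mid h)$. The finite-class actor deletes from $\mathcal V$ every policy that plays $a^-$ at $h$. The linear actor updates
$$\theta\leftarrow\theta+\phi(h,a^+)-\phi(h,a^-).$$
For binary tokens, this is the direction in which negative credit on $a^-$ moves a softmax actor.

The learner halts with an arbitrary output if a write ends with $d=-1$, or if test number $M+1$ fails.

## 4 Theoretical Analysis

We first bound the cost of this learner, and then determine the cost of a smaller per-prompt budget. All proofs are in Appendix A.

### 4.1 Retained successes suffice

**Theorem 1 (Learning with retention).** Under Assumptions 1 and 2, with either actor of Section 3, the write–read learner outputs a policy with $J(\hat\pi)\ge1-\varepsilon$ with probability at least $1-\delta$. Its per-prompt budget is $K+1$, and its number of rollouts is at most
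$$(M+1)n_0+MK=\widetilde O\Big((M+1)\Big(\frac1p+\frac1\varepsilon\Big)\Big),$$
where $\widetilde O$ hides factors polylogarithmic in $L$, $M$ and $1/\delta$.

For the linear actor, this is the rate $\widetilde O((p^{-1}+\varepsilon^{-1})/\gamma^2)$ that Mousavi-Hosseini & Erdogdu (2026) obtain for unique correct responses. In their setting, a per-prompt budget of one still gives $\widetilde O(1/(p\varepsilon\gamma^2))$. We show next that this second guarantee does not extend.

### 4.2 More prompts cannot replace more rollouts per prompt

**Construction.** A response passes through a sequence of stages and types a password in each. Before each symbol, it may leave through one of many exits, and it is then accepted if that exit is marked for this prompt. On a given prompt, some initial stages are *open* and the next is *locked*. In the locked stage, the correct password wins and a wrong symbol is fatal. The passwords are shared by all prompts, while the marks are not.

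Assumption 1 forces a trail of marked exits along the correct password of a locked stage. A learner with enough rollouts on one prompt can follow it. We hide the trail by slightly altering the marks on prompts where the same stage is open, so that all low-order moments cancel.

A learner that knew the next password could recognize those open prompts and undo the cancellation. The next password must therefore be hidden in the same way, using prompts that are rarer still. The learner is left with two options: guess a whole password, or wait for a prompt on which every stage is open. Balancing their costs produces a square root in the exponent.

**Theorem 2 (Lower bound for small per-prompt budgets).** There are absolute constants $c,C>0$ such that the following holds. Suppose $p\ge2^{-L}$ and $q:=1/(pG)\ge C$. Let $\mathcal A=\{0,1\}$, let $\pi_0$ be uniform, and let $\Pi$ consist of the $2^L$ policies that write a fixed string. For every learner with per-prompt budget $G$ and at most $T$ rollouts, some task satisfying Assumptions 1 and 2 has
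$$\mathbb E J(\hat\pi)\le\frac1{16G}+(T+1)\exp\left(-c\min\left\{q^{1/10},\ \log q\,\sqrt{\frac{L}{\log(1/p)}}\right\}\right).$$

The class consists of the deterministic limits of the one-logit-per-position actor studied by Anonymous (2027). It is linear with $\gamma=2/\sqrt L$: take $\phi(h,a)$ to be $2a-1$ times the basis vector of the next position. Hence Theorem 1 solves these same tasks in time polynomial in $L$ and $1/p$.

### 4.3 The optimal exponent and the threshold

Two rollouts from one prefix can expose a mistake, since the base policy may succeed where the current policy fails. This test detects a mistake with probability at least $p$. Applying it once per block of tokens loses a factor of order $p$ per block, while searching a block costs an exponential in its length.

**Theorem 3 (Two rollouts per prompt).** Let $\mathcal A=\{0,1\}$, let $\Pi$ be finite, and let $2^{-L}\le p\le1/2$. Under Assumptions 1 and 2, a learner with per-prompt budget two achieves $J(\hat\pi)\ge1-\varepsilon$ with probability at least $1-\delta$ using
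$$\exp\Big(O\big(\sqrt{L\log(1/p)}\big)\Big)\cdot\mathrm{poly}\big(\log|\Pi|,\,1/\varepsilon,\,\log(1/\delta)\big)$$
rollouts.

**Corollary 4 (Minimax rollout complexity).** As $L\to\infty$:

1. If $G\ge C'p^{-1}\log^2L$ for a suitable absolute constant $C'$, then $T^\star=O(p^{-1}L\log^2L)$.
2. Fix $\beta>0$. If $p\ge L^{-\beta}$ and $G\le p^{-1}/\log^{11}L$, then $T^\star=L^{\omega(1)}$.
3. Fix $\alpha\in(0,1)$. If $2^{-L}\le p\le L^{-6/\alpha}$ and $2\le G\le p^{-(1-\alpha)}$, then $T^\star=\exp(\Theta_\alpha(\sqrt{L\log(1/p)}))$.
4. If $p\le1/4$ and $G=1$, then $T^\star=\exp(\Theta(L))$.

Parts 1 and 2 place the threshold at $G=1/p$, up to polylogarithmic factors. A learner with small groups and a polynomial worst-case guarantee must therefore return to the same prompt in many batches. Part 3 shows that, for sufficiently small $p$, raising the budget from $2$ to $p^{-0.99}$ changes only the constant in the exponent.

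## 5 Related Work

**RLVR theory.** Mousavi-Hosseini & Erdogdu (2026) give essentially optimal rates for linear policies with a unique correct response. He et al. (2026) characterize when sampled updates lose a prompt in that setting, and show that their guarantee can fail with multiple correct responses. Rajaraman et al. (2026) obtain polynomial bounds under sequence-level coverage. Assumption 1 requires coverage only of *some* accepted completion. In our hard tasks, the base model writes the response of $\pi^\star$ with probability $2^{-L}$.

**Retention and token-level credit.** The write–read design and its log-ratio credit are due to Anonymous (2027). Their comparison restricts the competitor to the span of the current response gradients, whereas ours restricts only its sampling. Theorem 1 combines their design with known tools: locating a first error by rollouts (Luo et al., 2024), correcting a policy at its own states (Ross et al., 2011), and mistake bounds (Novikoff, 1962; Littlestone, 1988; Angluin, 1988). Balcan et al. (2026) use mistake bounds with an expert who supplies the first error. Samanta et al. (2026) prove polynomial gains from resets guided by a credit oracle.

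**Policy learning with resets.** Krishnamurthy et al. (2025) show that realizable policy learning can be exponentially hard even with a local simulator. The closest rate to ours is the $\exp(\Theta(\sqrt H))$ of Li (2026), for horizon $H$ and realizable learning with $\mu$-resets under pushforward concentrability. That model supplies an exploratory reset distribution and one trajectory per draw. Ours has no reset distribution and allows many adaptive rollouts on the same draw. Theorem 3 uses importance sampling over action sequences (Kearns et al., 1999) and elimination at a located error (Jiang et al., 2017).

**Moment matching.** Lower bounds from matching moments are standard in support estimation (Raskhodnikova et al., 2009; Wu & Yang, 2019) and bounded indistinguishability (Bogdanov et al., 2016). Our interpolation at square nodes is in the spirit of Špalek (2008). The geometric chain of corrections resembles lower-bound constructions for ODD-MAX-BIT (Beigel, 1994; Thaler, 2016). The additional requirement here is that one policy must remain optimal at every prefix of every verifier.

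## 6 Limitations and Conclusion

**Limitations.** The lower bound is a worst-case statement about synthetic tasks, and its constants are large. Assumption 1 is a strong condition for the upper bounds. Our learner differs from implemented CBSD: its carrier is tabular, its rollouts hand over to the base policy, and it keeps only infinite credits. The learner of Theorem 3 is not computationally efficient, and we match its exponent only in the range of Corollary 4(3). Finally, the threshold concerns the total rollouts on a prompt. One very large adaptive group would also cross it, and we do not show that a carrier is better than a replay buffer.

**Conclusion.** With many correct responses, rare successes on different prompts are not interchangeable with repeated evidence on one prompt. Under recovery and realizability with inverse-polynomial $p$, a per-prompt budget of about $1/p$ is necessary and sufficient for polynomial worst-case rollout complexity. Retaining successes lets a learner use that budget one rollout at a time.

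## References

D. Angluin. Queries and concept learning. *Machine Learning*, 1988.

Anonymous. Cross-batch self-distillation for reinforcement learning with verifiable rewards. Under review at ICLR, 2027.

M.-F. Balcan, A. Blum, K. Fragkia, Z. Li, and D. Sharma. Verify to amplify: Improving reasoning via learned chain-of-thought verification. arXiv:2603.03538, 2026.

R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 1994.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

Y. He, K. Li, Q. Li, and L. Jiang. Solvable yet lost: A sharp theory of learning from binary rewards. arXiv:2612.42525, 2026.

J. Hübotter et al. Reinforcement learning via self-distillation. *ICML*, 2026.

N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

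M. Kearns, Y. Mansour, and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.

A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

L. Luo et al. Improve mathematical reasoning in language models by automated process supervision. arXiv:2406.06592, 2024.

A. Mousavi-Hosseini and M. A. Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. *ICML*, 2026. arXiv:2603.06957.

A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

N. Rajaraman, A. Huang, M. Dudík, R. Schapire, D. Foster, and A. Krishnamurthy. Learning to reason with curriculum I: Provable benefits of autocurriculum. arXiv:2603.18325, 2026.

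S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.

S. Ross, G. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

A. Samanta et al. Credit assignment with resets in language model reasoning. arXiv:2605.25507, 2026.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

J. Thaler. Lower bounds for the approximate degree of block-composed functions. *ICALP*, 2016.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

## A Proofs

### A.1 Proof of Theorem 1

**The write finds the first fatal token.** Let $d^\star$ be the length of the longest viable prefix of the failed response $y$. Then $0\le d^\star<L$. Prefixes of successes are viable, so the gap $g=d^\star-d$ lies in $[0,L]$. It never increases during the write.

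Suppose $g\ge1$. With probability $1/\Lambda$, the batch chooses $j=\lfloor\log_2g\rfloor$. The prefix of length $d+2^j$ is then viable, so the rollout succeeds with probability at least $p$. In that case the new gap is at most $g-2^j<2^j$, and so has fewer binary digits. After at most $\Lambda$ such events, the gap is zero.

The probability that the write ends with $g>0$ is therefore at most $\Pr[\mathrm{Bin}(K,p/\Lambda)<\Lambda]$. This binomial has mean at least $2\Lambda+8\iota$, so the Chernoff bound makes the probability at most $e^{-\iota}$.

**There are few corrections.** Call a correction valid if $ha^+$ is viable and $ha^-$ is not. A write that ends with $g=0$ produces a valid correction.

For the finite class, a valid correction keeps $\pi^\star$ and deletes at least a $1/|\mathcal A|$ fraction of $\mathcal V$. After $k$ valid corrections, $1\le|\Pi|e^{-k/|\mathcal A|}$, so $k\le M$.

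For the linear class, the actor chose $a^-$, so the update has nonpositive inner product with $\theta$. After $k$ valid corrections, $\|\theta\|^2\le4k$ and $\langle u,\theta\rangle\ge k\gamma$. Again $k\le M$.

**Conclusion.** Except with probability $Me^{-\iota}\le\delta/2$, all writes end with $g=0$. On that event, test number $M+1$ cannot fail, because a failed response would admit one more valid correction. The output has therefore passed a test. An actor with $J<1-\varepsilon$ passes with probability at most $e^{-\varepsilon n_0}\le e^{-\iota}$, and there are at most $M+1$ tests. This adds at most $\delta/2$. The rollout counts follow from the stopping rule. ∎

### A.2 Proof of Theorem 2

**Parameters.** Let $N=2^b$ be the largest power of two with $1536N^{10}\le q$. Choose $C$ so that $b\ge6$. Let $m$ be the power of two in $[192GN^9,384GN^9)$, and put
$$n=\left\lfloor\min\left\{\frac N{4b},\ \sqrt{\frac L{\log_2(1/p)}}\right\}\right\rfloor\ge1,\qquad\ell=nb .$$
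Then
$$N^n=2^\ell,\qquad N\ge4\ell,\qquad n\le N/8,\qquad4Nm\le1/p.\tag{1}$$
Moreover, $\ell$ is at least an absolute constant times the minimum in Theorem 2. It suffices to prove the bound $1/(16G)+(T+1)2^{-\ell/2}$.

**Responses.** Parse a response as $n$ stages of $n$ rounds each. A round consists of an index $i\in[m]$, an exit bit, and a symbol in $[N]$, in that order. It takes $\log_2(2Nm)\le\log_2(1/p)$ bits, so all $n^2$ rounds fit in $L$ tokens. Any remaining tokens are ignored.

The *row* of a round is the string $v$ of symbols in the earlier rounds of its stage. A *table* assigns a bit to each pair $(v,i)$, where $v$ is a string of fewer than $n$ symbols. A table has fewer than $2^\ell$ rows. Let $e=(e_1,\dots,e_n)$ contain one table per stage. A response *exits* at its first round with exit bit one. If that round has stage $j$, row $v$ and index $i$, the response exits through the entry $e_j(v,i)$.

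**Verifiers.** The secret is $s=(s_1,\dots,s_n)$, with passwords $s_j\in[N]^n$. A prompt has a hidden configuration $(D,e)$, where $D\in\{0,\dots,n\}$ counts the open stages. A response is accepted if at least one of the following holds:

- **(R1)** It exits through an entry equal to one.
- **(R2)** $D<n$, it does not exit in stages $1,\dots,D+1$, and its symbols in stage $D+1$ spell $s_{D+1}$.
- **(R3)** $D=n$ and it never exits.

Call $(D,e)$ *admissible for $s$* if:

- every row of $e_1,\dots,e_D$ contains a one;
- when $D<n$, a row $v$ of $e_{D+1}$ contains a one exactly when $v$ is a prefix of $s_{D+1}$;
- all later tables are zero.

Let $y^s$ be the string whose symbols spell $s$ and whose other bits are zero.

**Lemma 5.** If every prompt has a configuration admissible for $s$, then Assumptions 1 and 2 hold, with $\pi^\star$ the policy that writes $y^s$.

*Proof.* Call a prefix *settled* if all its completions have the same reward. Both assumptions hold trivially at viable settled prefixes. Call a prefix *live* if it has not exited and, when $D<n$, its symbol bits in stage $D+1$ agree so far with $s_{D+1}$.

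A prefix that has exited is settled. Consider a prefix that has not exited but disagrees with $s_{D+1}$. Rule (R2) fails, and any later exit lies in a zero row, so all its completions are rejected. A live prefix that has finished stage $\min(D+1,n)$ is settled and accepted. Thus every unsettled prefix is live and has not finished that stage.

From a live prefix, following $y^s$ satisfies (R2) or (R3). This proves Assumption 2. The empty prefix is live, so every prompt is viable.

From an unsettled prefix, the uniform policy finishes the current round and stays live with probability at least $1/(2N)$. It is then either certain to be accepted, or at the start of a round whose row contains a one. In the second case, it exits through that one with probability at least $1/(2m)$. Hence $V^{\pi_0}\ge1/(4Nm)\ge p$ by (1). ∎

**Lemma 6.** There is a law $P_{\rm ref}$ on $e$, not depending on $s$, under which each entry is one with probability at most $1/(16G)$. For each $s$, there is a law $P_s$ on configurations admissible for $s$ such that:

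1. $P_s(D=n)\le3\cdot2^{-\ell}$.
2. For any deterministic procedure that adaptively reads at most $G$ entries of $e$, its answers under $P_s$ and $P_{\rm ref}$ are within total variation distance $2\cdot2^{-\ell}$.

*Proof.* For a signed measure on one or more tables, the *moment* of a set $S$ of entries is the measure of the event that all entries in $S$ are one. Write $\equiv$ when two measures have equal moments for all $|S|<N$. Moments factor over products, so $\equiv$ is preserved by linear combinations and by products with a common measure on other tables.

*Step 1: cancel one trail.* Let $\nu_\lambda$ be the law of a table with independent Bernoulli($\lambda$) entries. Define $\nu^j_\lambda$ by sampling from $\nu_\lambda$ and then, independently in each of the $n$ rows that are prefixes of $s_j$, forcing one uniformly chosen entry to one. Thus $\nu_0$ is the point mass at the zero table, and $\nu^j_0$ gives an admissible table for a locked stage $j$.

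Let $Z$ be the set of forced entries. The moment of $S$ under $\nu^j_\lambda$ is
$$\sum_{S'\subseteq S}\Pr[Z\cap S=S']\,\lambda^{|S\setminus S'|}\le(\lambda+1/m)^{|S|},\tag{2}$$
because $\Pr[S'\subseteq Z]\le m^{-|S'|}$. The left side is a polynomial in $\lambda$ of degree at most $|S|$. So is the moment $\lambda^{|S|}$ under $\nu_\lambda$.

For $a\in[N]$, put
$$\lambda_a=\frac{a^2}{16GN^2},\qquad\omega_a=2(-1)^{a-1}\binom{2N}{N+a}\Big/\binom{2N}{N}.$$
Then $|\omega_a|\le2$. If $f$ is a polynomial of degree less than $N$, then $a\mapsto f(a^2\lambda_1)$ has degree less than $2N$, so its finite difference of order $2N$ vanishes:
$$\sum_{a=-N}^N(-1)^a\binom{2N}{N+a}f(a^2\lambda_1)=0 .$$
Equivalently, $f(0)=\sum_{a=1}^N\omega_af(\lambda_a)$. Applying this to each moment gives
$$\sigma_j:=\sum_{a=1}^N\omega_a\big(\nu_{\lambda_a}-\nu^j_{\lambda_a}\big)\ \equiv\ \nu_0-\nu^j_0.\tag{3}$$
The signed measure $\sigma_j$ has total mass zero.

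*Step 2: chain the cancellations.* Let $\nu=N^{-1}\sum_a\nu_{\lambda_a}$. In both $\nu$ and $\sigma_j$, attach the label $a$ to the table produced by the $a$-th term. Labels are summed out when computing moments.

Let $w_0,\dots,w_n$ be probabilities with $w_D\propto N^{-D}$. Define signed measures on $D$ labeled tables by
$$\mu_0=w_0,\qquad\mu_D=w_D\,\nu^{\otimes D}+\mu_{D-1}\otimes\sigma_D.\tag{4}$$
Then $\mu_D$ has total mass $w_D$. From now on, tables not specified by a product are zero.

Define a signed measure $\tilde P_s$ on labeled configurations. Its part with a given $D<n$ is $\mu_D\otimes\nu_0^{D+1}$, and its part with $D=n$ is $\mu_n$. It has total mass one. By (3) and (4), its marginal on tables is
$$\sum_{D<n}\mu_D\otimes\nu_0^{D+1}+\mu_n\ \equiv\ \sum_{D=0}^n\mu_D-\sum_{D=1}^n\mu_{D-1}\otimes\sigma_D\ =\ \sum_{D=0}^nw_D\,\nu^{\otimes D}=:P_{\rm ref}.\tag{5}$$
The law $P_{\rm ref}$ does not depend on $s$. Under it, each entry is one with probability at most $\lambda_N=1/(16G)$.

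We also need a bound on the size of $\tilde P_s$. Call a probability law *elementary* if it fixes $D$ and the labels, and draws each table independently from some $\nu_\lambda$ or $\nu^j_\lambda$. Here $\lambda=\lambda_a$ for an open table with label $a$, and $\lambda=0$ for the other tables. The coefficients of $\sigma_j$ have absolute sum at most $4N$. Expanding (4) therefore writes $\tilde P_s$ as a linear combination of elementary laws, with absolute coefficient sum at most
$$\sum_{D=0}^n\sum_{i=0}^Dw_i(4N)^{D-i}\le2(4N)^n\le2^{2\ell+1}.\tag{6}$$

*Step 3: obtain a probability law.* Put $\eta=N^{-3}$. Call a table with label $a$ *typical* if the number of ones in each row lies in $[(1-\eta)m\lambda_a,(1+\eta)m\lambda_a]$. Every row of a typical table contains a one.

After forcing, a given row with $k$ ones has probability $(k/m)\lambda^{k-1}(1-\lambda)^{m-k}$. This is $k/(m\lambda)$ times its probability without forcing. Writing $k_v$ for the number of ones in row $v$, the density of $\sigma_j$ with respect to $\nu$ on labeled tables is therefore
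$$g_j=N\omega_a\Big(1-\prod_{v\text{ a proper prefix of }s_j}\frac{k_v}{m\lambda_a}\Big).$$
On typical tables, (1) gives
$$|g_j|\le2N\big((1+\eta)^n-1\big)\le4Nn\eta\le\frac1{2N}.$$

The density $\psi_D$ of $\mu_D$ with respect to $\nu^{\otimes D}$ satisfies $\psi_0=w_0$ and $\psi_D=w_D+\psi_{D-1}g_D$. If all $D$ tables are typical, induction gives $0\le\psi_D\le2w_D$, since $|\psi_{D-1}g_D|\le w_{D-1}/N=w_D$. Hence $\tilde P_s$ is nonnegative on the event $E$ that all open tables are typical. On $E$, it is also supported on admissible configurations.

In an open table, a row count before forcing is binomial with mean $m\lambda_a\ge12N^7$. By the Chernoff bound, it deviates from its mean by more than $\eta m\lambda_a/2$ with probability at most $2\exp(-\eta^2m\lambda_a/12)\le2e^{-N}$. Forcing changes the count by at most $1\le\eta m\lambda_a/2$. There are at most $n2^\ell$ rows in all, so (6) gives
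$$|\tilde P_s|(E^c)\le2^{2\ell+1}\cdot n2^\ell\cdot2e^{-N}\le2^{4\ell}e^{-4\ell}\le2^{-\ell},$$
using $4n\le2^\ell$ and $N\ge4\ell$.

Let $P_s$ be the restriction of $\tilde P_s$ to $E$, normalized to mass one. Restriction and normalization each change the measure by at most $2^{-\ell}$ in $\ell_1$ norm, so
$$\|P_s-\tilde P_s\|_1\le2\cdot2^{-\ell}.\tag{7}$$
Since $\tilde P_s(D=n)=w_n\le N^{-n}=2^{-\ell}$, part 1 follows.

*Step 4: pass from moments to adaptive reads.* We may assume that the procedure reads exactly $G$ distinct entries. An answer sequence corresponds to the set $O\subseteq[G]$ of times at which the answer is one, and it determines the entries $z_1,\dots,z_G$ that are read. Its indicator is
$$\prod_{t\in O}e(z_t)\prod_{t\notin O}\big(1-e(z_t)\big)=\sum_{O\subseteq I\subseteq[G]}(-1)^{|I\setminus O|}\prod_{t\in I}e(z_t).$$
By (5), terms with $|I|<N$ have the same integral under $\tilde P_s$ and $P_{\rm ref}$. Since $\lambda_N+1/m\le1/(8G)$, equations (2) and (6) show that the integrals of a term with $|I|=k$ differ by at most $2^{2\ell+2}(8G)^{-k}$.

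There are $\binom Gk2^k$ pairs $O\subseteq I$ with $|I|=k$. Summing over answer sequences bounds the $\ell_1$ distance between the answers under $\tilde P_s$ and $P_{\rm ref}$ by
$$2^{2\ell+2}\sum_{k\ge N}\binom Gk2^k(8G)^{-k}\le2^{2\ell+3}\,4^{-N}\le2^{-\ell}.$$
Adding (7) and halving proves part 2. ∎

**Completing the proof.** We may assume $T+1\le2^\ell$, since the bound is otherwise trivial. Let $\mathcal D$ be uniform on $2^{2\ell}$ prompts. Draw $s$ uniformly, and give each prompt an independent configuration from $P_s$. By Lemma 5, every resulting task satisfies both assumptions.

Treat the evaluation of $\hat\pi$ as one further draw with one rollout. There are then at most $T+1$ draws and $T+1$ rollouts. We bound the probability that the last rollout is accepted by making three changes to the experiment.

First, give every *draw* an independent configuration from $P_s$. This matters only if a prompt is drawn twice, which has probability at most $(T+1)^22^{-2\ell}\le(T+1)2^{-\ell}$.

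Second, compute rewards from (R1) alone. Call a response a *hit* if it spells $s_j$ in stage $j$ for some $j$. The two runs coincide unless some draw has $D=n$ or the modified run contains a hit. The former has probability at most $3(T+1)2^{-\ell}$. It remains to bound the probability, in the modified run, of the event that a hit occurs or the last rollout is accepted.

Third, replace $P_s$ by $P_{\rm ref}$, one draw at a time. Under (R1), a rollout reads at most one entry. Condition on $s$, the prompts, the learner's randomness and the tables of all other draws. The whole transcript is then determined by at most $G$ adaptive reads of the remaining draw's tables. By Lemma 6, the replacements change the probability of the event by at most $2(T+1)2^{-\ell}$ in total.

The transcript is now independent of $s$, so a hit has probability at most $(T+1)n2^{-\ell}$. The last rollout reads fresh tables and is accepted with probability at most $1/(16G)$. Averaged over the random task,
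$$\mathbb EJ(\hat\pi)\le\frac1{16G}+(T+1)(n+6)2^{-\ell}\le\frac1{16G}+(T+1)2^{-\ell/2},$$
where we used $n+6\le8^n\le2^{\ell/2}$. Some task satisfies the same bound. ∎

### A.3 Proof of Theorem 3

Put $k=\lceil\sqrt{L/\log_2(1/p)}\rceil$. Split the response into $k$ consecutive nonempty blocks of length at most $r=\lceil L/k\rceil$. The learner maintains a set $\mathcal V\subseteq\Pi$, initially $\Pi$. At the start of each block, its current policy $\hat\pi$ draws a fresh uniform member of $\mathcal V$ and follows it for that block. At a block boundary $h$, let $F(h)=1-V^{\hat\pi}(h)$.

A *roll-in* $\rho$ is a sequence of members of $\Pi$, one for each of some initial blocks. It maps a prompt $x$ to a prefix $h_\rho(x)$. Write $\rho\pi$ for its extension by one block of $\pi$, and define
$$U(\rho)=\mathbb E_x\big[V^{\pi_0}(h_\rho)F(h_\rho)\big],\qquad W(\rho,\pi)=\mathbb E_x\big[V^{\pi_0}(h_\rho)F(h_{\rho\pi})\big].$$
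These quantities lie in $[0,1]$ and have four properties.

- **(a)** $U(\emptyset)\ge p(1-J(\hat\pi))$, by Assumption 1.
- **(b)** $U(\rho)=0$ if $\rho$ covers all $k$ blocks, because $R(1-R)=0$.
- **(c)** $U(\rho)$ is the average of $W(\rho,\pi)$ over $\pi\in\mathcal V$, by the definition of $\hat\pi$.
- **(d)** $W(\rho,\pi^\star)\le U(\rho\pi^\star)/p$. Indeed, if $V^{\pi_0}(h_\rho)>0$, then $h_{\rho\pi^\star}$ is viable, so $V^{\pi_0}(h_\rho)\le1\le V^{\pi_0}(h_{\rho\pi^\star})/p$.

**Estimation.** Fix $\rho$, and let the next block have length $r'\le r$. Draw a fresh prompt and a uniform block $z\in\{0,1\}^{r'}$. Make two independent rollouts, the first continuing $h_\rho$ with $\pi_0$ and the second continuing $h_\rho z$ with $\hat\pi$. For every $\pi\in\mathcal V$,
$$2^{r'}\,\mathbf 1\{h_\rho z=h_{\rho\pi}\}\,\mathbf 1\{\text{the first is accepted and the second is rejected}\}$$
is an unbiased estimate of $W(\rho,\pi)$ with values in $[0,2^r]$. Starting the first rollout at $h_\rho z$ instead gives an unbiased estimate of $U(\rho\pi)$. We use separate draws for the two estimates, so each draw receives two rollouts.

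Put $t_j=(p\varepsilon/2)(p/10)^j$ for $0\le j\le k$. Suppose for now that all estimates of $U$ and $W$ are within $t_k$, and that all estimates of $J(\hat\pi)$ are within $\varepsilon/4$.

**One phase.** Assume $\pi^\star\in\mathcal V$. Estimate $J(\hat\pi)$, and output $\hat\pi$ if the estimate is at least $1-3\varepsilon/4$. Such an output has $J(\hat\pi)\ge1-\varepsilon$. Otherwise $J(\hat\pi)<1-\varepsilon/2$, and (a) gives $U(\emptyset)\ge t_0$.

Starting from $\rho=\emptyset$, maintain a roll-in of $j$ blocks with $U(\rho)\ge t_j$. Estimate $U(\rho\pi)$ for all $\pi\in\mathcal V$. If some estimate is at least $2t_{j+1}$, replace $\rho$ by that $\rho\pi$, which preserves the invariant. By (b), this descent stops at some $j<k$.

When it stops, $U(\rho\pi^\star)\le3t_{j+1}$, so (d) gives $W(\rho,\pi^\star)\le0.3t_j$. Delete every $\pi$ whose estimate of $W(\rho,\pi)$ exceeds $0.4t_j$. The estimation error is at most $0.1t_j$. Hence $\pi^\star$ survives, and every survivor has $W(\rho,\pi)\le0.5t_j$. By (c), the average of $W$ before deletion was at least $t_j$. Since $W\le1$, the deleted fraction of $\mathcal V$ is at least $t_j/2\ge t_k/2$.

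**Cost.** There are at most $H=\lceil1+2t_k^{-1}\ln|\Pi|\rceil$ phases, each with at most $k+2$ estimation steps. The learner halts arbitrarily if it exceeds these counts or a step is undefined. By Hoeffding's inequality and a union bound,
$$O\big(4^rt_k^{-2}\log(2(k+2)H|\Pi|/\delta)\big)$$
draws per step make all estimates accurate with probability at least $1-\delta$. The total number of rollouts is
$$4^r(10/p)^{O(k)}\,\mathrm{poly}\big(\log|\Pi|,1/\varepsilon,\log(1/\delta)\big).$$
Since $1\le\log_2(1/p)\le L$, both $r$ and $k\log(10/p)$ are $O(\sqrt{L\log(1/p)})$. ∎

### A.4 Proof of Corollary 4

For the upper bounds, take $\varepsilon=\delta=1/8$, so that $\mathbb EJ(\hat\pi)\ge(7/8)^2>3/4$.

**Part 1.** Apply Theorem 1 with the finite-class actor. Here $M=O(L)$, $n_0=O(\log L)$ and $K=O(p^{-1}\log^2L)$.

**Part 2.** Here $q\ge\log^{11}L$ and $\log(1/p)\le\beta\log L$. The minimum in Theorem 2 is therefore $\Omega(\log^{1.1}L)$.

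**Part 3.** The upper bound is Theorem 3. For the lower bound, $q\ge p^{-\alpha}\ge L^6$, so
$$\log q\,\sqrt{L/\log(1/p)}\ge\alpha\sqrt{L\log(1/p)}$$
and
$$q^{1/10}\ge p^{-\alpha/12}\,p^{-\alpha/60}\ge\sqrt L\cdot\Omega_\alpha\big(\sqrt{\log(1/p)}\big).$$
Theorem 2 gives the claim.

**Part 4.** For the upper bound, submit a uniform response on each draw. Whenever it is rejected, delete every policy that would have written it on that prompt. The policy $\pi^\star$ survives. A policy with $J<7/8$ survives $T$ draws with probability at most $\exp(-T2^{-L}/8)$. Thus $O(L2^L)$ draws suffice.

For the lower bound, let $\pi_0$ and $\Pi$ be as in Theorem 2. Draw $s\in\{0,1\}^L$ uniformly, and give each prompt an independent hidden fair bit. Accept $y$ if $y=s$, or if the first position where $y$ differs from $s$ has parity equal to that bit. Prefixes that have left $s$ are settled, and every prefix of $s$ has $V^{\pi_0}\ge1/4$. Both assumptions therefore hold, with $\pi^\star$ writing $s$.

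Suppose $T\le2^L$, and take enough equally likely prompts that $T+1$ draws contain a repeat with probability at most $1/8$. Without repeats, a learner with $G=1$ observes independent fair coins until it submits $s$. Hence
$$\mathbb EJ(\hat\pi)\le\tfrac12+\tfrac18+(T+1)2^{-L},$$
so reaching $3/4$ requires $T\ge2^{L-3}-1$. ∎
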